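# A Tight Golden-Ratio Bound for Deterministic Online Max-Di-Cut, and Bounds on Myopic Priority Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Borodin introduced double-sided myopic algorithms to study whether the double greedy algorithm can be de-randomized. They asked how strong these algorithms are on explicit functions such as directed cuts. We study this question for deterministic algorithms on weighted digraphs.

No online myopic algorithm beats $\varphi^{-2}\approx0.382$, where $\varphi$ is the golden ratio. This bound holds in the more informative online model of Bar-Noy and Lampis, and we show that it is attained there. This closes their gap between $1/3$ and $2/(3\sqrt3)$.

We also prove inapproximations of $0.497$ for fixed priority algorithms with all-subsets queries, and of $\sqrt e/(2+\sqrt e)\approx0.452$ for adaptive priority algorithms restricted to the two queries of double greedy. An algorithm of the latter kind achieves $0.439$, so adaptive ordering provably helps.

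## 1 Introduction

The cut function of a weighted digraph is a basic example of a non-monotone submodular function. On every non-negative submodular function, the double greedy algorithm of Buchbinder *et al.* [4] achieves ratio $\frac13$ deterministically and $\frac12$ with randomization. It makes one irrevocable decision per item, using two marginal values.

Huang and Borodin [7] placed this algorithm in a class of priority algorithms [2], which they call *double-sided myopic*. They proved deterministic inapproximations between $0.428$ and $0.450$ for algorithms that choose the order of the items. Their hard functions are tables of values computed by linear programming. For Max-Di-Cut they have an online bound of $0.385$, a fixed priority bound of $\frac23$, and no adaptive bound. Their closing section asks:

- Can priority bounds of this strength be obtained from succinct functions?
- Can ordering improve on $\frac13$ for Max-Di-Cut?
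- Is there any provable difference between the online and priority models?

We obtain priority bounds below $\frac12$ from cut functions, and we answer the other two questions affirmatively. We also determine exactly how far the argument behind their online bound can be taken.

### 1.1 Related Work

The online bound in [7] is a reduction to a theorem of Bar-Noy and Lampis [1]. In their model, the optimal deterministic ratio is $2/(3\sqrt3)\approx0.385$ for acyclic graphs presented in topological order. For general digraphs they prove ratio $\frac13$. We know of no later improvement to either side of this gap. Their algorithms weight certain payoff against potential payoff. Our online algorithm is a rule of that form, with a different weight and analysis.

Huang and Borodin mention independent work of Paul, Poloczek and Williamson on priority algorithms for Max-Di-Cut, without stating its bounds. We have not seen that work and cannot compare with it. Pena and Borodin [9] study extensions of the deterministic online model for matching and Max-Sat.

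Several results lie outside the myopic framework. Buchbinder and Feldman [3] achieve $\frac12$ deterministically by maintaining many partial solutions. Buchbinder, Feldman and Schwartz [5] study online directed cuts with preemption. Feige and Jozeph [6] round each vertex randomly according to the bias between its in-weight and out-weight, an approach now known to achieve $0.4853$ [8]. Our adaptive algorithm uses a residual version of this bias as its priority.

### 1.2 Basic Definitions

An instance is a loopless digraph on a set $V$ of $n$ vertices, with arc weights $w(u,v)\ge0$ of total $W$. Let $f(S)$ be the weight of the arcs leaving $S$, and let $\bar f(S)=f(V\setminus S)$. We write $\mathrm{OPT}=\max_Sf(S)$, and $\mathrm{ALG}$ for the value of an algorithm's solution.

The total weights leaving and entering $v$ are $\mathrm{out}(v)$ and $\mathrm{in}(v)$. The undirected *edge* $uv$ has weight $c(u,v)=w(u,v)+w(v,u)$. Both $w$ and $c$ extend additively to sets. Finally, $\varphi=(1+\sqrt5)/2$, so $\varphi^2=\varphi+1$.

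### 1.3 Our Contribution

All our results concern deterministic algorithms for weighted Max-Di-Cut. The inapproximations hold even when $n$ is known in advance. Section 2 recalls the query types of [7] and the model of [1], which we call the *arc model*.

**Theorem 1.1.** *The optimal ratio of a deterministic online algorithm in the arc model is exactly $\varphi^{-2}\approx0.382$. In particular, no deterministic online myopic algorithm, even of Q-Type 3, has a larger ratio.*

Thus the online bound of [7] improves to $\varphi^{-2}$, and no reduction to the arc model can improve it further. The matching algorithm uses arc directions, so it is not myopic.

**Theorem 1.2.** *No deterministic fixed priority algorithm achieves ratio $0.497$, even with Q-Type 3 queries or in the arc model.*

The previous bound for Max-Di-Cut was $\frac23$, proved on an unweighted graph [7].

**Theorem 1.3.** *No deterministic adaptive priority algorithm of Q-Type 1 has ratio greater than $\sqrt e/(2+\sqrt e)\approx0.4519$.*

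**Theorem 1.4.** *There is a deterministic adaptive priority algorithm of Q-Type 1 with ratio $\cos\frac\pi9-\frac12\approx0.4397$.*

So Theorem 1.3 is within $0.013$ of optimal. Moreover, the adaptive Q-Type 2 bound of $0.432$ in [7] cannot be witnessed by directed cut functions. Theorems 1.1 and 1.4 together show that, on Max-Di-Cut, adaptive ordering with the weakest queries beats online order with the strongest.

## 2 The Myopic Framework on Cut Functions

An algorithm receives vertices one at a time and irrevocably accepts or rejects each. Let $X$, $Y$ and $U$ be the sets of accepted, rejected and undecided vertices. For $v\notin S$,
$$f(S\cup\{v\})-f(S)=\mathrm{out}(v)-c(v,S),\qquad \bar f(S\cup\{v\})-\bar f(S)=\mathrm{in}(v)-c(v,S).\tag{1}$$
The *pair* of $v\in U$ is
$$(a_v,b_v)=\big(\mathrm{out}(v)-c(v,X),\ \mathrm{in}(v)-c(v,Y)\big).$$
Accepting $v$ adds $a_v$ to $f(X)$, and rejecting it adds $b_v$ to $\bar f(Y)$. Note that $a_v+b_v=c(v,U)$.

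### 2.1 Classes of Queries

Under **Q-Type 1**, a vertex is described by its current pair. **Q-Type 2** adds its pairs at all earlier times. **Q-Type 3** gives the marginals (1) for every $S\subseteq X\cup Y$.

In the **arc model**, a vertex reveals $\mathrm{in}(v)$, $\mathrm{out}(v)$, and the weights of its arcs to and from each earlier vertex. By (1), this model simulates Q-Type 3, as observed in [7].

### 2.2 Priority Models

An **online** algorithm receives the vertices in an adversarial order. A **fixed priority** algorithm orders them by a function of $(\mathrm{out}(v),\mathrm{in}(v))$ chosen in advance. An **adaptive priority** algorithm ranks all possible descriptions anew at every step, and receives a remaining vertex of highest rank.

The adversary breaks ties. The algorithm remembers its whole history and has unlimited computation.

## 3 A Tight $\varphi^{-2}$ Inapproximation for the Online Case

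### 3.1 Adversarial Strategy

The adversary leads the algorithm to rely on arcs into a final vertex $z$ and also on arcs out of $z$. Only one of these two groups can be cut. To keep them balanced, the adversary adjusts the weights it offers in small steps. The adjustment and its quadratic potential are familiar from online gradient descent [10].

**Lemma 3.1.** *For every deterministic online algorithm in the arc model and every $N\ge2$, there is an instance on $2N+3$ vertices with $\mathrm{ALG}\le(\varphi^{-2}+O(N^{-1/2}))\,\mathrm{OPT}$.*

*Proof.* Three vertices $s,t,z$ will be revealed last. The adversary plays $N$ rounds and builds a solution $S^*$, initially $\{s\}$. Let $p$ and $q$ be the weights committed so far to arcs into and out of $z$, and put $\delta=(p-q)/\sqrt N$.

A round begins with a vertex $u$ that has $\mathrm{in}(u)=1+\delta$, $\mathrm{out}(u)=1$, and no arcs to earlier vertices.

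- **If $u$ is rejected,** its arcs are $z\to u$ and $u\to t$. Add $u$ to $S^*$.
- **If $u$ is accepted,** its incoming arc is $s\to u$. Reveal a vertex $u'$ with $\mathrm{out}(u')=\varphi-\delta$, whose only incoming arc is $u\to u'$, of weight $1$. Add $u'$ to $S^*$. The outgoing arc of $u'$ goes to $z$ if $u'$ is accepted, and to $t$ otherwise.

A round either leaves $\delta$ unchanged or moves it a fraction $N^{-1/2}$ of the way towards $-1$ or $\varphi$. Hence $-1<\delta<\varphi$ throughout, and all weights are positive. Isolated vertices pad the instance to size $2N+3$.

Let $k$ count the rounds in which $u'$ is rejected. Arcs from $s$ have accepted heads, and arcs into $t$ have rejected tails. Therefore
$$\mathrm{ALG}\le k+\max(p,q).$$

A round contributes $1$ to $f(S^*)$ if $u$ is rejected, and $(1+\delta)+(\varphi-\delta)=\varphi^2$ otherwise. Write $\Delta$ for the change during the round. The contribution is at least
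$$\varphi^2\Delta k+(\varphi+\delta)\Delta p+(1-\delta)\Delta q,$$
since this expression equals $1-\delta^2$ if $u$ is rejected, and $\varphi^2-\delta^2$ or $\varphi^2$ otherwise.

With $Z=p-q$ we have
$$\sum Z\,\Delta Z=\tfrac12Z_{\rm final}^2-\tfrac12\sum(\Delta Z)^2\ge-O(N).$$
Summing over the rounds and using $|p-q|\le\varphi\sqrt N$ gives
$$f(S^*)\ge\varphi^2k+\varphi p+q-O(\sqrt N)\ge\varphi^2\,\mathrm{ALG}-O(\sqrt N).$$
The lemma follows because $f(S^*)\ge N$. ∎

### 3.2 A Matching Algorithm

When $v$ arrives, the arc model determines
$$p=w(X,v),\qquad q=w(v,Y),\qquad x=w(v,U),\qquad y=w(U,v).$$

> **Algorithm 1.** Accept $v$ if $\varphi q+x\ge\varphi p+y$. Otherwise reject it.

**Lemma 3.2.** *Algorithm 1 satisfies $\varphi^2\mathrm{ALG}\ge\mathrm{OPT}$ on every digraph and in every order.*

*Proof.* Fix an optimal set $S^*$. An arc with exactly one decided end is *live* for a solution if that solution's placement of this end allows the arc to be cut. Give each arc the following charge per unit of weight.

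| State of the arc | Charge |
|---|---|
| No end decided | $0$ |
| One end decided, live for the algorithm only | $1$ |
| One end decided, live for both | $1/\varphi$ |
| One end decided, live for $S^*$ only | $-1$ |
| One end decided, live for neither | $0$ |
| Both ends decided | $\varphi^2\,[\text{the algorithm cuts it}]-[S^*\text{ cuts it}]$ |

The total charge starts at $0$ and ends at $\varphi^2\mathrm{ALG}-\mathrm{OPT}$. We show that it never falls.

Suppose $v$ is accepted. An arc between $v$ and an earlier vertex that was not live for the algorithm loses no charge. For the other arcs at $v$ there are two cases.

If $v\in S^*$, arcs from $X$ lose at most $1$ per unit. Arcs to $Y$ go from $1$ to $\varphi^2$, or from $1/\varphi$ to $\varphi^2-1$, so they gain at least $1$. Arcs between $v$ and later vertices contribute $x/\varphi$. The total change is at least
$$-p+q+x/\varphi\ge y/\varphi\ge0.$$

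If $v\notin S^*$, arcs from $X$ go from $1$ to $0$, or from $1/\varphi$ to $-1$, so they lose at most $\varphi$. Arcs to $Y$ gain at least $\varphi^2-1=\varphi$. Arcs between $v$ and later vertices contribute $x-y$. The total change is at least
$$-\varphi p+\varphi q+x-y\ge0.$$

A rejection reduces to an acceptance by reversing all arcs and complementing both solutions. ∎

*Proof of Theorem 1.1.* Combine Lemmas 3.1 and 3.2 with the simulation in Section 2.1. ∎

## 4 A 0.497 Inapproximation for Fixed Priority Algorithms

A priority algorithm can ask for $s$, $t$ and $z$ early, so the previous construction does not apply. We instead use only two kinds of vertices.

Let $\theta=0.01$, and let $n$ be large and even. Every vertex will have $\mathrm{in}(v)+\mathrm{out}(v)=1$ and *bias* $\beta_v=\mathrm{out}(v)-\mathrm{in}(v)=\pm\theta$, with $n/2$ vertices of each sign. Reversing all arcs and exchanging the two decisions if necessary, we may assume that the positive vertices come first. The adversary controls the order within each half.

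Write $x_v=1$ for acceptance and $x_v=-1$ for rejection.

### 4.1 Adversarial Strategy

A revealed vertex $u$ has an *open weight* $r_u$, the weight of its edges to unrevealed vertices. It also has a *tilt* $\tau_u$. *Attaching* a new vertex to $u$ with weight $c\le r_u$ creates an arc of weight $c(1+\tau_u)/2$ leaving $u$ and an arc of weight $c(1-\tau_u)/2$ entering $u$.

Suppose $v$ is attached with total weight $s_v<1$ to vertices of weighted mean tilt $\bar\tau$. It obtains the required in-weight and out-weight if we give it open weight $1-s_v$ and tilt
$$\tau_v=\frac{\beta_v+s_v\bar\tau}{1-s_v}.\tag{2}$$
Let $T=\sum(1-s_v)$ over the revealed vertices. When $k$ vertices have been revealed, their total open weight is $2T-k$.

The adversary labels vertices as *leaves* or *centers*, and the leaves will form its solution. Define
$$Z=\sum_{u\text{ leaf}}r_u(x_u+\theta),\qquad \Psi(Z)=\int_0^Z\max\{-1,\min\{1,\zeta/\sqrt n\}\}\,d\zeta.$$

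**Opening.** Reveal $\lceil n^{3/4}\rceil$ unattached leaves. Then reveal four more leaves, each attached with weight $\frac12$ to a different one of these.

**Blocks.** Proceed in blocks of $\lceil n^{1/4}\rceil$ steps, cutting a block short when the bias changes sign. At the start of a block with bias $\beta$, fix
$$\mu=\Psi'(Z),\qquad \nu=\mu+\beta,\qquad s=\frac{|\nu|}{1+|\nu|},\qquad s'=0.45s,$$
and choose $\sigma\in\{\pm1\}$ with $\sigma\nu=|\nu|$. Note that $s<0.51$ and $s'<0.23$.

The *stock* is the open weight of the centers created in the current block. If the stock is at least $s$, attach the next vertex to these centers with total weight $s$, and label it a leaf (**type A**). Otherwise attach it with total weight $s'$ to leaves whose decision was $\sigma$. In that case, label it a center if its own decision is $\sigma$ (**type B**), and a leaf if not (**type C**).

**Closing.** Stop as soon as $T>n/2-2$. The opening ensures $T\le k-2$, so all positive vertices have appeared by then. Reveal two more leaves, attached to earlier leaves with weights in $(0,\frac12]$ chosen to make $T=n/2$.

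The total open weight is now $n-k$. Each of the remaining $n-k$ *closing vertices* takes an equal share of every open weight. These vertices have degree $1$ and equal biases. Since all biases sum to zero, each has bias $-\theta$.

**Claim 4.1.** *The strategy is well defined.*

*Proof.* By (2) and induction, leaves have $|\tau|\le8\theta$ and centers have $|\tau|\le4\theta$ until the closing. The last two leaves have $|\tau|\le12\theta$. So all arc weights are non-negative.

Let $\Lambda_\pm$ be the open weight of the leaves with decision $\pm1$, and let $\Lambda=\Lambda_++\Lambda_-$. Steps of types A and C add at least $0.49$ to $\Lambda$. A step of type B removes less than $0.23$, and is followed by one of type A unless it ends its block. Hence $\Lambda\ge n^{3/4}-O(1)$ after the opening. In particular $2T-k>0$, so we do not run out of vertices.

At the start of a block $\sigma\mu\ge-\theta$, so $\sigma Z\ge-\sqrt n$ throughout the block. Since $Z=(1+\theta)\Lambda_+-(1-\theta)\Lambda_-$, we get $\Lambda_\sigma\ge0.49\Lambda-\sqrt n\ge1$. The required attachments are therefore available. ∎

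### 4.2 Analysis

*Proof of Theorem 1.2.* If $x$ is the sign vector of a set $S$, then
$$4f(S)=W+\sum_v\beta_vx_v-\sum_{\{u,v\}}c(u,v)x_ux_v.$$
Put $h_v=\beta_v-\sum_{u\text{ earlier}}c(u,v)x_u$. Then $4\,\mathrm{ALG}=W+\sum x_vh_v$.

Let $S^*$ be the set of leaves, with sign vector $o$. Let $E$ be the weight of the edges with $o_u=o_v$, and let $C$ be the number of centers. Then
$$4f(S^*)=2W-2E+\sum\beta_vo_v.$$
All degrees equal $1$, so $\sum o_v\le2E$. Consequently
$$\sum\beta_vo_v=\theta\Big(2\sum_{\beta_v>0}o_v-\sum_vo_v\Big)\ge\theta(n-4C-2E),$$
and
$$4\,\mathrm{ALG}-2f(S^*)\le\sum x_vh_v+(1+\theta)E+2\theta C-\theta n/2.\tag{3}$$

Each block leaves stock at most $2$, and there are $O(n^{3/4})$ blocks. So the closing vertices contribute at most $|Z|+O(n^{3/4})$ to the right side of (3). Also $|Z|\le\Psi(Z)+\sqrt n$.

Within a block $\Psi'(Z)=\mu+O(n^{-1/4})$, so each step has $\Delta\Psi\le\mu\Delta Z+O(n^{-1/4})$. Define the *cost* of a step as
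$$xh+\mu\Delta Z+(1+\theta)\Delta E+2\theta\Delta C.$$
The right side of (3) is then at most the total cost of the blocks, minus $\theta n/2$, plus $O(n^{3/4})$. We bound the cost of each type of step.

*Type A.* We have $h=\beta-\sigma s=\beta-\nu(1-s)$ and $\Delta Z=(1-s)(x+\theta)$. The cost is
$$x\beta s+\theta\mu(1-s)\le2\theta s+\theta^2.$$

*Type B.* We have $xh=\sigma\beta-s'$ and $\Delta Z=-s'(\sigma+\theta)$. Since $\mu(\sigma+\theta)\ge-\theta(1+\theta)$, the cost is at most
$$3\theta-0.98s'\le(1-s')(3\theta-0.95s')\le(1-s')(3\theta-0.4s).$$

*Type C.* We have $xh=-\sigma\beta+s'$, $\Delta Z=-\sigma+\theta(1-2s')$ and $\Delta E=s'$. The cost is at most
$$(2+\theta)s'-(1-\theta)|\nu|+\theta^2\le\theta^2.$$

If a block has $n_A$ steps of type A and $n_B$ of type B, conservation of stock gives $n_B(1-s')=n_As+O(1)$. So a block of length $\ell$ costs at most
$$\theta^2\ell+n_As(5\theta-0.4s)+O(1)\le17\theta^2\ell+O(1).$$
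Thus $4\,\mathrm{ALG}-2f(S^*)\le-0.0033n+O(n^{3/4})$. Since $4f(S^*)\le1.01n$, we obtain $\mathrm{ALG}<0.497f(S^*)$ for large $n$. ∎

## 5 A 0.452 Inapproximation for Adaptive Priority Algorithms of Q-Type 1

At each step the adversary names a finite *menu* of pairs, and announces one that the algorithm ranks highest. Afterwards it constructs a digraph with two properties at every such step: the presented vertex has the announced pair, and every undecided vertex has a pair in the menu. The transcript is then a legal run on this digraph.

Fix a rational $k\in(\sqrt e,\frac53]$ and an integer $K\ge4$ with $k^2e^{-1-4/K}\ge1+5/K$. Next fix $0<\delta\le1/200$, and then an integer $D$ sufficiently large compared with $K/\delta^2$. Finally take $n$ sufficiently large, with $n/3$ and $kn/3$ integral, and put $L=nD/3$. Constants hidden by $O(\cdot)$ are absolute.

### 5.1 Adversarial Strategy

**Phase 1.** The adversary's solution will reverse every decision made in this phase. Define the *loss* $\ell$ as the sum of $b$ over the accepted pairs plus the sum of $a$ over the rejected pairs.

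The phase consists of *generations* $j=1,\dots,K$. Generation $j$ ends as soon as $\ell\ge jL/K$. All vertices left after Phase 1 form generation $K+1$. At the start of generation $j$, let $\ell_j$ be the loss and put
$$\kappa_j=k-f(X)/L,\qquad\lambda_j=k-\bar f(Y)/L,$$
$$\Omega_j=\{(a,b)\in\mathbb Z^2:\ D\le a,b\le3D\cdot2^{K+1-j},\ \ a\le\kappa_jb,\ \ b\le\lambda_ja\}.$$
Here $f(X)$ and $\bar f(Y)$ are computed from the announced pairs. The menu throughout generation $j\le K$ is $\Omega_j$.

**Claim 5.1.** *The numbers $\kappa_j,\lambda_j$ are positive and non-increasing in $j$, and*
$$\kappa_j\lambda_j\ge2-\ell_j/L+4/K\ge1+3/K\qquad(1\le j\le K+1).\tag{4}$$

*Proof.* The loss of one step is bounded independently of $n$. So $\eta_j=(\ell_{j+1}-\ell_j)/L\le2/K$, and $\ell_{K+1}/L=1+o(1)$.

Split $\eta_j=\eta'+\eta''$ between acceptances and rejections. The menu gives $\kappa_{j+1}\ge\kappa_j(1-\eta')$ and $\lambda_{j+1}\ge\lambda_j(1-\eta'')$. Using $1-\eta\ge e^{-\eta-\eta^2}$ for $0\le\eta\le\frac12$, we get
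$$\kappa_j\lambda_j\ge k^2e^{-\ell_j/L-4/K}\ge(1+5/K)e^{1-\ell_j/L}.$$
Now (4) follows from $e^y\ge1+y$. ∎

In particular $\kappa_j,\lambda_j\in[\frac35,\frac53]$. Inductively, each Phase 1 menu is nonempty, since it contains a pair with $b=2D$.

Each step has loss at least $D$, so the number $m$ of vertices left after Phase 1 lies in $[2n/3,n]$. Write $\kappa=\kappa_{K+1}$ and $\lambda=\lambda_{K+1}$, and set
$$a_0=2(1+\kappa)L/m,\qquad b_0=2(1+\lambda)L/m.$$
Both numbers lie in $[16D/15,8D/3]$. By (4), $\kappa b_0-a_0$ and $\lambda a_0-b_0$ are at least $2D/K$. So every coordinatewise rounding of $(a_0,b_0)$ lies in $\Omega_{K+1}$.

**Phase 2.** The adversary now imitates a complete graph on the remaining vertices. The actual graph will be nearly bipartite.

Put $\Gamma=\lceil30\delta D\rceil$ and $g=\Gamma/(m-1)$. Maintain integers $S$ and $T$, initially $ma_0$ and $mb_0$. Suppose $n'$ vertices remain, after $i$ acceptances and $i'$ rejections in this phase. The menu consists of the pairs
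$$(A-gi,\ B-gi'),\qquad A\in\{\lfloor S/n'\rfloor,\lceil S/n'\rceil\},\quad B\in\{\lfloor T/n'\rfloor,\lceil T/n'\rceil\}.$$
For the chosen pair let $z=A+B-\Gamma$. Subtract $A$ from $S$ and $B$ from $T$. Then subtract $z$ from $S$ if the vertex is accepted, and from $T$ if it is rejected.

Stop when $\lceil\delta m\rceil$ vertices remain. These form the *tail*, on which the algorithm runs freely once the graph is fixed.

**Claim 5.2.** *Let $\omega_0=(a_0+b_0)/(m-1)$. Throughout Phase 2, including its stopping time, every pair in the menu satisfies*
$$a=a_0-i\omega_0+O(1/\delta),\qquad z=(\omega_0-g)(n'-1)+O(1).$$
*In particular $1\le z\le6D$, and $z\le6\delta D$ at the stopping time.*

*Proof.* Let $\bar a=S/n'-gi$, $\bar b=T/n'-gi'$ and $\omega=(\bar a+\bar b)/(n'-1)$. Every menu pair is within $1$ of $(\bar a,\bar b)$ in each coordinate, and satisfies $a+b=z+g(n'-1)$.

An acceptance therefore changes $\bar a$ by $-\omega+O(1/n')$ and $\bar b$ by $O(1/n')$. A rejection is symmetric. In either case $\omega$ changes by $O(1/n'^2)$, so $\omega=\omega_0+O(1/n')$ throughout. This gives the estimate for $z$. Summing the changes in $\bar a$ gives the estimate for $a$. ∎

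### 5.2 Constructing the Digraph

**Lemma 5.3.** *Every transcript of this strategy is a legal run on some weighted digraph with $n$ vertices and $\mathrm{OPT}\ge(k+2-O(\delta))L$.*

*Proof.* We first partition the vertices into sides $P$ and $N$. In Phase 1, rejected vertices go to $P$ and accepted vertices go to $N$. Group the vertices of Phase 2 by their decision and their value of $z$, and let the tail, in any order, be one further group. Within each group, alternate between $P$ and $N$ in order of appearance.

There are $O(D)$ groups. So on any interval of generation $K+1$, the two sides differ by $O(D)$ in their numbers of vertices. They differ by $O(D^2)$ in their sums of $z$ over accepted vertices, and likewise over rejected vertices.

We construct undirected edges first, adding the weights of parallel edges, and orient them afterwards.

**Step 1: edges inside generation $K+1$.** Join every two of these $m$ vertices by an edge of weight $g$.

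Take $m$ integer tokens that sum to the initial $S$ and differ by at most $1$. Replay Phase 2. At each step, remove a token of the announced value $A$ and identify it with the presented vertex. Among equal tokens, remove the one that reached this value first. If the vertex is accepted, perform $z$ unit decrements, each on a currently largest token. Each decrement creates a unit edge from this vertex, its *owner*, to the vertex eventually identified with that token.

After each step the tokens differ by at most $1$ and sum to $S$, so the next required token exists. Identify the surviving tokens with the tail. Perform the same construction for $T$, $B$ and the rejected vertices.

We now rearrange the unit edges so that almost all of them cross the partition. Consider one of the two token systems. Call the decrements from $q$ to $q-1$ a *layer*. There are $O(D)$ layers by Claim 5.2, and a vertex receives at most one edge in each.

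Take a layer other than the first or last, and let $t$ be the step at which the next layer starts. Receivers presented by step $t$ are *early*. By the removal rule, they hold the earliest edges of the layer. Each vertex is early for at most one layer. The other receivers are exactly the vertices after step $t$. We may permute the remaining edges among them without changing any multiset of token values or any announced value.

The owners of these remaining edges are the accepted (or rejected) vertices of an interval, with the first and last owners possibly contributing only some of their edges. By the balance of the partition, all but $O(D^2)$ of these edges can be matched to receivers on the side opposite their owner. Choose the exceptional receivers in the tail, using different vertices for different layers. This is possible because $\delta m\gg D^3$. Counting both token systems, each vertex now receives at most eight unit edges from its own side.

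For a tail vertex with final tokens $A,B$, put $z=A+B-\Gamma$. Add a loopless weighted graph on the tail with these degrees. One exists because no degree exceeds half the sum: lay the degrees out as intervals around a circle and join antipodal points.

Let $(a_v^*,b_v^*)$ be the initial token values of $v$. Its degree inside generation $K+1$ is exactly $a_v^*+b_v^*$. On either side of the partition, the sums of $a_v^*$ and of $b_v^*$ over this generation are, respectively,
$$(1+\kappa)L+O(n)\quad\text{and}\quad(1+\lambda)L+O(n).\tag{5}$$

**Step 2: edges meeting Phase 1.** For a Phase 1 vertex, let $(a_v^*,b_v^*)$ be its announced pair. It owns $a_v^*+b_v^*$ unit edges, which we send to later generations on the opposite side. We describe the edges sent to $P$. The construction for $N$ exchanges $a$ with $b$ and $\kappa$ with $\lambda$.

Let $P_j$ be the part of $P$ in generations after $j$. Start with $\alpha_v=a_v^*$ and treat $j=K,K-1,\dots,1$ in turn. Give each edge owned by an accepted vertex of generation $j$ to a vertex $v\in P_j$ minimizing $(\alpha_v+1)/b_v^*$, and increase $\alpha_v$ by one. We claim that after generation $j$ is treated,
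$$\alpha_v\le\kappa_jb_v^*\qquad(v\in P_j).\tag{6}$$

This holds before generation $j$ is treated, by induction and the definition of $\Omega_{j+1}$. Afterwards, by (5),
$$\sum_{P_j}\alpha_v\le(1+\kappa)L+(\kappa_j-\kappa)L+(\ell_{K+1}-\ell_j)+O(n)=(\kappa_j+2)L-\ell_j+O(n).$$
On the other hand, $\kappa_j\lambda_{j+1}\ge2-\ell_j/L+2/K$ by (4). Hence
$$\sum_{P_j}\lfloor\kappa_jb_v^*\rfloor\ge\kappa_j(1+\lambda_{j+1})L-O(n)\ge(\kappa_j+2)L-\ell_j+2L/K-O(n).$$
Since $D\gg K$, the second sum is larger. So some vertex always has room for the next edge, and the rule chooses such a vertex. This proves (6).

The rule also keeps the values $\alpha_v$ within $3$ of one another on $P_K$. Indeed, the values $a_v^*$ differ by at most one there, as do the values $b_v^*$, and $\alpha_v\le\frac53b_v^*$. So any two vertices of $P_K$ receive the same number of edges from each generation, up to $O(1)$.

Let $t_v$ be the number of edges that $v$ receives in Step 2. We will orient the graph so that
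$$(\mathrm{out}(v),\mathrm{in}(v))=\begin{cases}(a_v^*+t_v,\ b_v^*)&v\in P,\\ (a_v^*,\ b_v^*+t_v)&v\in N.\end{cases}\tag{7}$$

**Step 3: orienting the edges of Step 2.** Call an arc from $N$ to $P$ *backward*. Put $e_v=b_v^*$ on $P$ and $e_v=a_v^*$ on $N$. The definition of $\Omega_j$ and (6) give
$$e_v\le\tfrac58(a_v^*+b_v^*),\qquad t_v\le(k-1/k)e_v\le\tfrac{16}{15}e_v.$$

Treat generations $1,\dots,K$ in increasing order. A vertex $v$ that has received $y_v$ backward arcs makes exactly $e_v-y_v$ of its own edges backward, and directs the rest from $P$ to $N$. At most $\frac58$ of its own edges are then backward.

Step 2 depends only on how many edges a receiver gets from each generation. We may therefore distribute the backward edges of each generation and side in proportion to these numbers, rounding up or down. This ensures
$$y_v\le\tfrac58t_v+K\le\tfrac23e_v+K\le e_v,$$
so the procedure can continue. It establishes (7) for every Phase 1 vertex. In generation $K+1$, the values $y_v$ on each side differ by $O(K)$.

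**Step 4: orienting the edges of Step 1.** To obtain (7), the out-weight of $v$ inside generation $K+1$ must be $o_v=a_v^*+y_v$ on $P$, and $o_v=a_v^*-y_v$ on $N$. All sums in this step are over that generation.

Counting the backward arcs of Step 3 at both ends gives
$$(k-\lambda)L+\sum_Py_v=(k-\kappa)L+\sum_Ny_v.$$
Hence $\sum o_v=(2+\kappa+\lambda)L$, which is exactly the total weight of the edges of Step 1.

Let $d=a_0+b_0$, and let $\bar o$ be the mean of $o_v$ on $P$. Then $o_v=\bar o+O(K)$ on $P$, and $o_v=d-\bar o+O(K)$ on $N$. Moreover $\bar o\ge D$ and $d-\bar o\ge b_0/3-O(K)\ge D/4$. So there is $\xi\in[0,1]$ with
$$\xi(d-\Gamma)+\Gamma/2=\bar o.$$

Split each edge of weight $g$, and each edge of the added tail graph, equally between the two directions. Direct a fraction $\xi$ of each unit edge away from its owner if the owner is in $P$, and a fraction $1-\xi$ if the owner is in $N$. Direct the rest of the edge towards its owner.

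Let $\varepsilon_v$ be $o_v$ minus the resulting out-weight. Each vertex receives at most eight unit edges from its own side, so
$$|\varepsilon_v|\le3\delta D+O(K)\le\Gamma/4,\qquad\sum\varepsilon_v=0.$$
For each unordered pair $\{u,v\}$, move weight $(\varepsilon_u-\varepsilon_v)/m$ from the arc $v\to u$ to the arc $u\to v$. This amount is at most $g/2$ in absolute value, so weights stay non-negative. The out-weight of $u$ changes by exactly $\varepsilon_u$. Now (7) holds everywhere.

**Legality.** Consider a step of generation $j\le K$. By (7), each undecided vertex of this generation has its announced pair. A vertex of $P_j$ has a pair $(a,b_v^*)$ with $a_v^*\le a\le\kappa_jb_v^*$, by (6). This pair lies in $\Omega_j$, because $\lambda_j$ is non-increasing and the size limit halves with each generation. The side $N$ is symmetric.

In Phase 2, the pair of an undecided vertex is its current token values minus $(gi,gi')$. This lies in the menu, and it is the announced pair when the vertex is presented.

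**Value.** The total weight is
$$W=(2k-\kappa-\lambda)L+\ell_{K+1}+(2+\kappa+\lambda)L\ge(2k+3)L.$$
By (5) and (7), $f(N)\le\sum_{v\in N}\mathrm{out}(v)=(k+1)L+O(n)$. Edges within the sides have total weight at most $8m+\Gamma m/2+O(\delta^2Dm)=O(\delta L)$. Subtracting both from $W$ gives $f(P)\ge(k+2-O(\delta))L$. ∎

*Proof of Theorem 1.3.* The algorithm's value is the sum of $a$ over its acceptances. Phase 1 contributes $(k-\kappa)L$. The tail contributes $O(\delta L)$, since its vertices have $a\le3D$. By Claim 5.2, Phase 2 contributes at most
$$\frac{a_0^2}{2\omega_0}+O(n/\delta)\le\frac{(1+\kappa)^2}{2+\kappa+\lambda}L+O(\delta L)\le\kappa L+O(\delta L),$$
where the last inequality uses $\kappa\lambda\ge1$.

Thus $\mathrm{ALG}\le(k+O(\delta))L$. By Lemma 5.3, the ratio is at most $k/(k+2)+O(\delta)$. Let $\delta\to0$ and $k\to\sqrt e$. ∎

### 5.3 A Nearly Matching Algorithm

> **Algorithm 2.** Give the pair $(a,b)$ priority $p=\min\{1,\max(a,b)/(a+b)\}$, with $p=1$ if $a+b=0$. Take a vertex with the largest $p$, and accept it if and only if $a\ge b$.

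*Proof of Theorem 1.4.* Let $(a_t,b_t)$ be the pair chosen at step $t$, with priority $p_t\ge\frac12$. Put $r_t=a_t+b_t$ and $W_t=\sum_{i\ge t}r_i$. Then $W_t$ is the weight inside $U$ before step $t$.

Let $H_t=(f(X)+\bar f(Y))/2$ at that time. Step $t$ increases this by $\max(a_t,b_t)/2\ge p_tr_t/2$, and $H_{n+1}=\mathrm{ALG}$. Write
$$\mathrm{ALG}=G+\Delta,\qquad G=\tfrac12\sum_tp_tr_t,\qquad\Delta\ge0.$$

Following [4], fix an optimal set $S^*$ and let $S_t=(S^*\cup X)\setminus Y$ before step $t$. By submodularity, an acceptance lowers $f(S_t)$ by at most $\max(0,b_t)$, and a rejection by at most $\max(0,a_t)$. In both cases this is $(1-p_t)r_t$.

Submodularity also gives
$$f(S_t)\le f(X)+\sum_{U\cap S^*}a_v,\qquad f(S_t)\le\bar f(Y)+\sum_{U\setminus S^*}b_v.$$
If $p_t<1$, every remaining vertex has $\max(a_v,b_v)\le p_t(a_v+b_v)$. Averaging the two bounds then gives $f(S_t)\le H_t+p_tW_t$. With $M=\mathrm{OPT}-\Delta$, it follows that
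$$M\le\sum_{i<t}(1-p_i/2)r_i+p_tW_t.\tag{8}$$
This also holds for $t=n+1$, with the last term omitted.

Define a continuous function $\Phi$ on $[0,W]$ by $\Phi(0)=0$ and $\Phi'=p_t/2$ on $(W_{t+1},W_t)$. Then $\Phi(W)=G$ and $\Phi(s)\ge s/4$. We claim that for $s\in(W_{t+1},W_t)$,
$$M\le\int_s^W(1-\Phi')+p_ts=W-s-G+\Phi(s)+2s\Phi'(s).\tag{9}$$

If $p_t\le\frac23$, the middle expression is non-increasing in $s$ on this interval, so (8) implies (9). Otherwise apply (8) at the first $t'>t$ with $p_{t'}\le\frac23$, or at $t'=n+1$ if there is none. Between $W_{t'}$ and $s$ we have $1-\Phi'\le\frac23$. Hence $M\le\int_s^W(1-\Phi')+\frac23s$, which again implies (9).

Inequality (9) says that
$$(\sqrt s\,\Phi(s))'\ge\frac{s+M+G-W}{2\sqrt s}.$$
We may assume $W>0$. For $0<z<1$, integrate from $z^2W$ to $W$ and use $\Phi(z^2W)\ge z^2W/4$. This yields
$$zG\ge(1-z)M-\frac W{12}(z^3-12z+8).$$
By the triple-angle formula, the cubic vanishes at $z=4\sin\frac\pi{18}$. At this value, $(1-z)/z=\cos\frac\pi9-\frac12$. Since $\Delta\ge0$, we conclude that
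$$\mathrm{ALG}=G+\Delta\ge\big(\cos\tfrac\pi9-\tfrac12\big)\,\mathrm{OPT}.\qquad∎$$

## 6 Discussion and Open Problems

The deterministic online ratio in the arc model is now known exactly. For online myopic algorithms, which cannot see arc directions, our results place the Max-Di-Cut ratio between $\frac13$ and $\varphi^{-2}$. Huang and Borodin showed that directions carry extra information. Whether they improve the ratio over Q-Type 3 remains open.

We did not optimize the constant in Theorem 1.2. We also do not know whether fixed priorities help at all for Max-Di-Cut.

For adaptive algorithms of Q-Type 1, the interval between $0.4396$ and $0.4519$ remains. Our adversary relies on vertices with different histories sharing the same current pair. Q-Type 2 queries expose those histories, so Theorem 1.3 says nothing about them. Can a deterministic adaptive algorithm with these stronger queries reach $\frac12$ on Max-Di-Cut?
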